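# The Sparsity Threshold for the Ground State Energy of the Large-$k$ SYK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Kothari and Midha proved that the $k$-body SYK Hamiltonian on $n$ Majorana modes has norm $(1+o(1))\sqrt{2n}/k$ when $1\ll k\ll\sqrt n$. A random sample of $m$ of its terms was known to have the same norm once $m\ge\operatorname{poly}(k)\cdot n$. We ask how many terms are really needed. In the same range of $k$, we show that any $m\gg n/k^2$ suffices, while no hypergraph with $m=o(n/k^2)$ does. The SYK edge thus appears as soon as a typical term anticommutes with many others, even if most modes occur in no term.

As a consequence, the sum of the generators of the Clifford algebra of the random graph $G(m,D/m)$ has expected norm $(\sqrt2+o_D(1))\,m/\sqrt D$, for large $D\le m/20$. The same threshold holds for sparse quantum spin glasses. We exclude outlying eigenvalues by bounding the entropy deficit of the Gibbs state in terms of the influences of the coupling signs.

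## 1 Introduction

Let $n\ge k$ be even and let $\gamma_1,\dots,\gamma_n$ be Majorana operators. For $A=\{i_1<\dots<i_r\}\subseteq[n]$, write $\Gamma_A=\mathbf i^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r}$. The dense SYK Hamiltonian is $H_{\rm SYK}=\binom nk^{-1/2}\sum_{|S|=k}g_S\Gamma_S$, with independent standard Gaussian $g_S$. This paper concerns its sparse version
$$H_m:=\frac1{\sqrt m}\sum_{i=1}^m g_i\Gamma_{S_i}.\tag{1}$$
Here the $S_i$ are uniform $k$-subsets of $[n]$, the $g_i$ are copies of a symmetric variable $g$ with $\mathbb Eg^2=1$ and $\mathbb Eg^4<\infty$, and all are independent.

Let $p$ be the probability that two random terms anticommute, that is, that $|S_1\cap S_2|$ is odd. Put
$$q:=1-2p,\qquad E_*:=\frac2{\sqrt{1-q}}=\sqrt{\frac2p},\qquad D:=mp .$$
Thus $D$ is essentially the average degree of the anticommutation graph of the terms. For $k\ll\sqrt n$ we have $p\sim k^2/n$ and $E_*\sim\sqrt{2n}/k$.

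**How Many Terms Does the Edge Need?** Sparse SYK models were introduced as cheaper substitutes for the dense one, usually with $m$ a constant multiple of $n$ [XSSS20, GJRV21, HSHT23]. Basu, Kothari and Midha [BKM26] used a twisted bosonic model to show that $\mathbb E\|H_{\rm SYK}\|\sim\sqrt{2n}/k$ for $1\ll k\ll\sqrt n$. They proved the same for $H_m$ when $m\ge2^{Ck}n\log n$. They also record an observation of Gamarnik that the universality theorem of [AGK25] lowers this to $m\ge\operatorname{poly}(k)\cdot n$.

These arguments need $m$ to exceed the logarithm of the dimension. The value $E_*$, however, depends only on how often two terms anticommute. This suggests that the number of terms required should depend only on $p$.

**Our Work.** For large $k$ this is so: it is enough that $D$ be large.

**Theorem 1.1 (Spectral Edge at Optimal Sparsity).** *Let $n,k$ be even with $k^2/n<1/16$. There is a constant $C$, depending only on $\mathbb Eg^4$, such that if $\min\{D,k\}\ge C$, then*
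$$\mathbb E\left|\frac{\|H_m\|}{E_*}-1\right|\le C\min\{D,k\}^{-1/2000}.$$
*The same bound holds for $\lambda_{\max}(H_m)$. In particular, if $1\ll k\ll\sqrt n$ and $m\gg n/k^2$, then both quantities equal $(1+o(1))\sqrt{2n}/k$ with probability $1-o(1)$.*

**Remark 1.2.**

1. The order $n/k^2$ is optimal. For any choice of hyperedges, the triangle inequality gives $\mathbb E\|H_m\|\le\sqrt m=E_*\sqrt{D/2}$.
2. For $k$ above a constant and $k^2/n<1/16$, it follows that $\mathbb E\|H_m\|=\Theta(\min\{\sqrt m,\sqrt n/k\})$ for every $m\ge1$ (Section 6.3).
3. There is no $\log n$ loss, so $k$ and $D$ may be large constants. The theorem covers the usual regime $m\asymp n$. It also covers $n/k^2\ll m\ll n/k$, where most vertices of the hypergraph are isolated.
4. The general matrix concentration and comparison theorems of [BvH24, Tro26, BKNPW26] have error terms that grow with the logarithm of the dimension. To our knowledge, no earlier result identifies the large-$k$ edge for $m=O(n)$.
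5. Some error in $k$ is unavoidable; see [BKM26, Remark 1.2], and [He26] for the dense model at fixed $k$. We have not optimized the exponent, and we do not determine the limiting constant at fixed $D$.

**Removing the Disorder.** Theorem 1.1 reaches hypergraphs so sparse that the signs of the couplings no longer matter.

**Corollary 1.3.** *Let $n,k$ be even with $1\ll k\ll\sqrt n$, and let $n/k^2\ll m\le n/(2k)$. With probability $1-o(1)$ over the hyperedges, every choice of signs $g_i\in\{\pm1\}$, including $g_i\equiv1$, gives $\|H_m\|=(1+o(1))\sqrt{2n}/k$.*

**Sparse Anticommutation Graphs.** The Clifford algebra of a graph $G$ is the universal $C^*$-algebra generated by Hermitian involutions $x_v$ that anticommute along edges and commute otherwise. For $G\sim G(m,p)$ with fixed $p$, Speicher's central limit theorem gives the limiting distribution of $m^{-1/2}\sum_vx_v$ [Spe92]. Hastings and O'Donnell [HO22] bound $\|\sum_vx_v\|$ by $\sqrt{m\,\vartheta(G)}$, where $\vartheta$ is the Lovász number. On $G(m,D/m)$ that bound has order $m/D^{1/4}$ [CO05]. We find the true order and constant.

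**Corollary 1.4.** *There is an absolute constant $C$ such that for $C\le D\le m/20$ and $G\sim G(m,D/m)$,*
$$\mathbb E\Big\|\sum_vx_v\Big\|=\big(\sqrt2+O(D^{-1/2000})\big)\frac m{\sqrt D}.$$

**Sparse Quantum Spin Glasses.** The proof does not use fermionic statistics.

**Theorem 1.5.** *Replace the $\Gamma_{S_i}$ in (1) by independent uniform Pauli strings of weight $k$ on $n$ qubits, and let $p$ be their anticommutation probability. Then the bound of Theorem 1.1 holds whenever $k^2/n<1/16$ and $\min\{D,k\}\ge C$, with no parity assumption. For $1\ll k\ll\sqrt n$ and $m\gg n/k^2$, the norm is $(1+o(1))\sqrt{3n}/k$ with probability $1-o(1)$.*

For comparison, [BCD24] give the lower bound $\Omega(\sqrt n/k)$ when $m\ge Cn\log n/k$, and [BKM26] give the upper bound $O(\sqrt{n/k})$ for the dense model.

## 2 Technical Overview

This section is informal. The main difficulty is the upper bound.

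**Where the Moment Method Stops.** A version of the twisted bosons of [BKM26] acts directly on the sampled terms (Section 4). For $\pm1$ couplings and $\ell\ll k/p$, it bounds $(\mathbb E\operatorname{tr}H_m^{2\ell})^{1/2\ell}$ by about $E_*+\ell/\sqrt m$. Eigenvalues beyond $E_*$ are therefore rare. To exclude them, the trace method would need $\ell\gg\min\{m,n\}$. When $m\le n$, the error term then exceeds the trivial bound $\sqrt m$.

**The Key Idea: Bound the Entropy.** Let $\omega_\beta$ be the Gibbs state, and let $\operatorname{Ent}(\omega_\beta)$ be its entropy deficit relative to the maximally mixed state. The free energy $f(\beta)=\beta^{-1}\mathbb E\log\operatorname{tr}e^{\beta H}$ satisfies
$$f'(\beta)=\frac{\mathbb E\operatorname{Ent}(\omega_\beta)}{\beta^2},\qquad \lim_{\beta\to\infty}f(\beta)=\mathbb E\lambda_{\max}(H).\tag2$$
Low moments control $f$ at small $\beta$. We show that once $f$ exceeds $E_*$, the deficit is too small for $f$ to grow much further. There are three steps.

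1. A Gibbs state concentrated beyond $E_*$ is sent to an almost orthogonal state by a fresh random term (Lemma 5.1).
2. If such a term is added to $H$, it can raise the free energy, but its sign has little influence on the Gibbs state (Lemma 5.2).
3. The entropy deficit is at most the total influence of the signs, up to a logarithm (Lemma 5.3).

**Adding Heavy Terms.** Step 2 needs to know how the free energy would respond if the new term had a much larger coupling. We obtain this by adding a few terms with couplings of density proportional to $|x|^{-3}$. This can only increase the expected norm, and it barely changes the variance. The heaviest added terms form a much sparser model, which we handle by induction on $D$.

**Prior Work on the Ingredients.** The recursions of Section 4 are those of [BKM26, Lemmas 4.9 and 4.10]. The splitting of a non-Gaussian variable into creation, annihilation and preservation parts is classical [HP84]. The bound on Fourier entropy by coordinate influences is standard for Boolean functions; see [OWZ11]. Very large $m$ is handled by Lindeberg replacement, as in [AGK25]. The main new step is Lemma 5.2, together with its use in (2).

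## 3 Preliminaries

**Notation.** We write $\operatorname{tr}$ for the normalized trace, $\|X\|_r=(\operatorname{tr}|X|^r)^{1/r}$, and $\|X\|$ for the operator norm. A *state* is a matrix $\omega\succeq0$ with $\operatorname{tr}\omega=1$, and $\operatorname{Ent}(\omega):=\operatorname{tr}(\omega\log\omega)$. The Gibbs state of $H$ at $\beta>0$ is $e^{\beta H}/Z(H)$, where $Z(H):=\operatorname{tr}e^{\beta H}$. The positive constants $c,C$ may change from line to line and depend at most on $\mathbb Eg^4$. We assume $\alpha:=k^2/n<1/16$ throughout.

**Majorana Monomials.** The $\Gamma_A$ are Hermitian unitaries and form an orthonormal basis of the $2^{n/2}\times2^{n/2}$ matrices. Up to a phase, $\Gamma_A\Gamma_B$ equals $\Gamma_{A\triangle B}$. For $|S|=k$ we have $\Gamma_S\Gamma_A\Gamma_S=\varepsilon_{S,A}\Gamma_A$, where $\varepsilon_{S,A}=(-1)^{|S\cap A|}$. Let $\nu$ be the uniform law on $k$-sets, and put
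$$\hat\nu(A):=\mathbb E_{S\sim\nu}\,\varepsilon_{S,A},\qquad\operatorname{wt}(A):=\min\{|A|,n-|A|\}.$$
The weight is subadditive under $\triangle$.

**Lemma 3.1 (Properties of the Ensemble).**

1. *We have $\alpha/2\le p\le\alpha$. There is a real orthonormal basis $\varphi_0=1,\varphi_1,\dots$ of $L^2(\nu)$ with $\varepsilon_{S,T}=\sum_j\mu_j\varphi_j(S)\varphi_j(T)$, where $\mu_0=q$ and $|\mu_j|\le\rho:=32p/k$ for $j\ge1$.*
2. *For every $A$, $|\hat\nu(A)|\le\exp(-k\operatorname{wt}(A)/2n)$.*
3. *For independent $S_1,\dots,S_u\sim\nu$, $\ \mathbb E\,2^{-\operatorname{wt}(S_1\triangle\cdots\triangle S_u)}\le2e^{-ku/16}+4e^{-n/32}$.*
4. *For every state $\omega$, $\ \mathbb E_{S\sim\nu}(\operatorname{tr}\omega\Gamma_S)^2\le16/k$.*

*Proof.* (1) By [BKM26, Lemma 5.1], $\alpha-\alpha^2\le p\le\alpha$, and the eigenvalues of the sign matrix on the complement of the constants are at most $16k/n$ in modulus.

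(2) The hypergeometric variable $X=|S\cap A|$ is distributed as a sum of independent Bernoulli variables [VM82], say with means $p_j$. Hence $|\hat\nu(A)|=\prod_j|1-2p_j|\le e^{-2\operatorname{Var}X}$. Finally,
$$\operatorname{Var}X=\frac{k|A|(n-|A|)(n-k)}{n^2(n-1)}\ge\frac{k\operatorname{wt}(A)}{4n}.$$

(3) Let $W$ contain each point of $[n]$ independently with probability $1/4$, so that $\mathbb E(-1)^{|W\cap A|}=2^{-|A|}$. Applying this to $A=S_1\triangle\cdots\triangle S_u$ and to its complement bounds the left side by $2\,\mathbb E|\hat\nu(W)|^u$. By Hoeffding's inequality, $\operatorname{wt}(W)\ge n/8$ except with probability $2e^{-n/32}$. Now use (2).

(4) This is a bound on the commutation index [ACKK25], proved as in [BKM26, Lemma 4.17]. Put $c_S=\operatorname{tr}\omega\Gamma_S$, $v=\mathbb Ec_S^2$ and $K_j=\mathbb E[\varphi_j(S)c_S\Gamma_S]$. Parseval's identity gives $\sum_jK_j^2=v\operatorname{Id}$. The commutation relations give $K_0^2=\sum_j\mu_jK_j^2\preceq qK_0^2+\rho v\operatorname{Id}$. Since $v=\operatorname{tr}\omega K_0\le\|K_0\|$, we obtain $v\le\rho/(1-q)$. ∎

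**Sampled and Poisson Hamiltonians.** A *sampled Hamiltonian* is $\sum_{i\le m}\xi_i\Gamma_{S_i}$, where the $\xi_i$ are i.i.d., symmetric, and independent of the i.i.d. $S_i\sim\nu$. Its *variance* is $m\,\mathbb E\xi_1^2$.

For a finite symmetric measure $\Lambda$ on $\mathbb R$, the *Poisson Hamiltonian* $H_\Lambda$ is the sum of $x\Gamma_S$ over the points $(x,S)$ of a Poisson process of intensity $\Lambda\otimes\nu$. We write $|\Lambda|$ for the total mass and $\sigma_\Lambda^2=\int x^2d\Lambda$ for the variance. As $m\to\infty$, the sampled Hamiltonians with $\xi_i\sim(1-|\Lambda|/m)\delta_0+\Lambda/m$ converge in law to $H_\Lambda$. Moments converge too when $\Lambda$ has bounded support.

The Mecke formula [LP17, Theorem 4.1] states that, for integrable $\Phi$,
$$\mathbb E\sum_{(x,S)}\Phi(H_\Lambda-x\Gamma_S,\,x\Gamma_S)=\mathbb E\iint\Phi(H_\Lambda,\,x\Gamma_S)\,d\Lambda(x)\,d\nu(S).$$
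We also use that adding an independent centered matrix cannot decrease the expected norm.

**Concentration.**

**Fact 3.2 (Talagrand [Tal96, Theorem 1.4]).** *Let $X_i$ be independent, and let $F=\sup_\phi\sum_i\phi(X_i)$ over a countable class of functions bounded by $a$ in modulus. With $V=\mathbb E\sup_\phi\sum_i\phi(X_i)^2$,*
$$\Pr(|F-\mathbb EF|\ge t)\le C\exp\big(-ct^2/(V+at)\big).$$

**Lemma 3.3.** *Let $H$ be sampled or Poisson, with variance at most $2$ and couplings bounded by $a$. Let $F$ be $\|H\|$ or $\lambda_{\max}(H)$. In the Poisson case $F$ may also be $\beta^{-1}\log Z(H)$. Then*
$$\Pr(|F-\mathbb EF|\ge t)\le C\exp\Big(-\frac{ct^2}{1/k+a\,\mathbb E\|H\|+at}\Big).$$
*Moreover, with $\lambda=\mathbb E\lambda_{\max}(H)$,*
$$\lambda\le\mathbb E\|H\|\le\min\big\{2\lambda,\ \lambda+C(k^{-1/2}+\sqrt{a\lambda}+a)\big\}.\tag3$$

*Proof.* For $\lambda_{\max}$, use the functions $\phi_\omega(x,S)=x\operatorname{tr}\omega\Gamma_S$ over a dense set of states. For the norm, include their negatives. Symmetrization and contraction [LT91, Theorem 4.12] give
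$$V\le\sup_\omega m\,\mathbb E\phi_\omega^2+Ca\,\mathbb E\|H\|,$$
and the first term is at most $32/k$ by Lemma 3.1(4). The Poisson case follows by taking limits.

For the free energy, use $\beta^{-1}\log Z=\sup_\omega[\operatorname{tr}\omega H-\operatorname{Ent}(\omega)/\beta]$ and subtract $\operatorname{Ent}(\omega)/(\beta m)$ from $\phi_\omega$. This offset is at most $n/(\beta m)$, so its effect vanishes in the Poisson limit.

Finally, $\|H\|$ is the larger of $\lambda_{\max}(H)$ and $\lambda_{\max}(-H)$. These have the same law and are nonnegative, since $\operatorname{tr}H=0$. Together with the tail bound, this gives (3). ∎

**Matrix Inequalities.** We use Hölder's inequality and the three-lines theorem for Schatten norms [Sim05, Chapter 2]. We also use $\|e^X\|_r\le\|e^{(X+X^*)/2}\|_r$, valid for every square matrix $X$ [Bha97, Theorem IX.3.1].

## 4 Twisted Bosons for Sampled Terms

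Let $H=\sum_{i\le m}X_i$, with $X_i=\xi_i\Gamma_{S_i}$, be sampled with variance $1$ and $|\xi_i|\le a$. Let $\mathcal K$ be the Hilbert space of matrix-valued functions of the sample, with $\langle F,G\rangle=\mathbb E\operatorname{tr}F^*G$. In this section $\|F\|$ is its norm, and $X_i$ acts by left multiplication.

Let $\mathsf E_i$ average over $(\xi_i,S_i)$, and define
$$\mathsf Q_i:=1-\mathsf E_i,\qquad\mathsf N:=\sum_i\mathsf Q_i,\qquad\mathsf a:=\sum_i\mathsf E_iX_i .$$
Write $\mathcal K_t$ for the eigenspace $\mathsf N=t$. Since $\mathsf E_iX_i\mathsf E_i=0$, the operator $\mathsf a^*$ maps $\mathcal K_t$ into $\mathcal K_{t+1}$, and
$$H=\mathsf a+\mathsf a^*+\sum_i\mathsf Q_iX_i\mathsf Q_i.\tag4$$
The last sum preserves each $\mathcal K_t$ and lies between $-a\mathsf N$ and $a\mathsf N$. Put $\rho':=\rho+2/m$.

**Lemma 4.1 (Approximate $q$-Commutation).** *For every $F\in\mathcal K$,*
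$$\big|\,\|\mathsf a^*F\|^2-\|F\|^2-q\|\mathsf aF\|^2\big|\le\rho'\langle F,\mathsf NF\rangle.$$

*Proof.* Let $\mathsf a_{ij}=\mathsf E_i\varphi_j(S_i)X_i$. For $i\ne i'$, commute $X_i$ past $X_{i'}$ and expand the sign by Lemma 3.1(1). This gives
$$\langle X_i\mathsf E_iF,X_{i'}\mathsf E_{i'}F\rangle=\sum_j\mu_j\langle\varphi_j(S_{i'})X_{i'}\mathsf E_iF,\ \varphi_j(S_i)X_i\mathsf E_{i'}F\rangle=\sum_j\mu_j\langle\mathsf a_{i'j}F,\mathsf a_{ij}F\rangle.$$
Also $\|X_i\mathsf E_iF\|^2=\|\mathsf E_iF\|^2/m$. Therefore
$$\|\mathsf a^*F\|^2=\|F\|^2-\frac{\langle F,\mathsf NF\rangle}m+\sum_j\mu_j\Big(\Big\|\sum_i\mathsf a_{ij}F\Big\|^2-\sum_i\|\mathsf a_{ij}F\|^2\Big).$$
The functions $\sqrt m\,\xi_i\varphi_j(S_i)$ are orthonormal, and $\mathsf a_{ij}=\mathsf a_{ij}\mathsf Q_i$. Bessel's inequality gives $\sum_j\|\mathsf a_{ij}F\|^2\le\|\mathsf Q_iF\|^2/m$. By Cauchy–Schwarz, $\sum_j\|\sum_i\mathsf a_{ij}F\|^2\le\langle F,\mathsf NF\rangle$. The claim follows because $\sum_i\mathsf a_{i0}=\mathsf a$ and all $|\mu_j|\le1$. ∎

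**Lemma 4.2 (Moment Bounds).** *Let $\ell\ge1$ be an integer.*

1. *We have $(\mathbb E\operatorname{tr}H^{2\ell})^{1/2\ell}\le E_*\sqrt{1+\rho'\ell}+a\ell$. For a Poisson Hamiltonian with couplings bounded by $a$, the corresponding bound is $\sigma_\Lambda E_*\sqrt{1+\rho\ell}+a\ell$.*
2. *If $\rho'\ell<1$, every real monic polynomial $Q$ of degree $\ell$ satisfies*
$$\mathbb E\operatorname{tr}Q(H)^2\ge(E_*/2)^{2\ell}(1-\rho'\ell)^\ell e^{-1/p}.$$

*Proof.* (1) Let $b_t$ be the norm of $\mathsf a^*$ on $\mathcal K_t$, with $b_{-1}=0$. Lemma 4.1 gives $b_t^2\le1+qb_{t-1}^2+\rho't$, so $b_t^2\le(1+\rho't)/(1-q)$. By (4), the compression of $H$ to $\bigoplus_{t\le\ell}\mathcal K_t$ has norm at most $E_*\sqrt{1+\rho'\ell}+a\ell$. Apply it $\ell$ times to the constant function $\operatorname{Id}\in\mathcal K_0$. Rescaling and letting $m\to\infty$ gives the Poisson case.

(2) Let $v_t=(\mathsf a^*)^t\operatorname{Id}$ and $d_t=\|v_{t+1}\|/\|v_t\|$, with $d_{-1}=0$. Pairing $\mathsf av_t$ with $v_{t-1}$ shows that $\|\mathsf av_t\|\ge d_{t-1}\|v_t\|$. Lemma 4.1 then gives $d_t^2\ge1+qd_{t-1}^2-\rho't$. Hence $d_t^2\ge(1-\rho'\ell)(1-q^{t+1})/(1-q)$ for $t<\ell$.

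The component of $Q(H)\operatorname{Id}$ in $\mathcal K_\ell$ is $v_\ell$, whose squared norm is $\prod_{t<\ell}d_t^2$. It remains to note that
$$-\sum_{t\ge1}\log(1-q^t)=\sum_{j\ge1}\frac{q^j}{j(1-q^j)}\le\frac{\pi^2}{6(1-q)}\le\frac1p.\qquad∎$$

## 5 The Entropy of Gibbs States Beyond the Edge

For a state $\omega$ and a Hermitian unitary $P$, define the *overlap*
$$\mathcal O(\omega,P):=\operatorname{tr}(\omega^{1/2}P\omega^{1/2}P)\in[0,1].$$

### 5.1 Outlying states have small overlap

For $H=\sum_ix_i\Gamma_{S_i}$ and a set $U$ of indices, let $\partial U$ be the symmetric difference of the $S_i$ with $i\in U$. Define
$$M_{r,s}:=\#\{U:\ |U|\le2r,\ \operatorname{wt}(\partial U)\le2s\}.$$

**Lemma 5.1 (Overlap Bound).** *For every state $\omega$, integer $r\ge1$ and reals $s,E>0$,*
$$\mathbb E_{S\sim\nu}\,\mathcal O(\omega,\Gamma_S)\le e^{-ks/2n}+2\operatorname{tr}(\omega\mathbf 1_{H<E})+2M_{r,s}\frac{\operatorname{tr}H^{2r}}{E^{2r}}.$$

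*Proof.* Expand $Y=\omega^{1/2}=\sum_Ay_A\Gamma_A$. The left side equals $\sum_A\hat\nu(A)|y_A|^2$. By Lemma 3.1(2), the sets of weight above $s$ contribute at most $e^{-ks/2n}$.

The remaining sets contribute at most $\sup_v|\langle Y,v\rangle|^2$, where $v$ ranges over matrices with $\|v\|_2=1$ in the span of $\{\Gamma_A:\operatorname{wt}(A)\le s\}$. Splitting the spectrum of $H$ at $E$ gives
$$|\langle Y,v\rangle|\le\|\mathbf 1_{H<E}Y\|_2+E^{-r}\|H^rv\|_2 .$$
Consider the Gram matrix $\operatorname{tr}(\Gamma_AH^{2r}\Gamma_B)$, indexed by sets of weight at most $s$. Its entries have modulus at most $\operatorname{tr}H^{2r}$. An entry vanishes unless $A\triangle B=\partial U$ for some $U$ counted by $M_{r,s}$. Each row thus has at most $M_{r,s}$ nonzero entries, and $\|H^rv\|_2^2\le M_{r,s}\operatorname{tr}H^{2r}$. ∎

### 5.2 Small overlap implies small influence

Fix a Hermitian matrix $H$, a Hermitian unitary $P$ and $\beta>0$. Let $\omega_x$ be the Gibbs state of $H+xP$, and write $\omega=\omega_0$. Define
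$$I(x):=\tfrac14\big\|\omega_x^{1/2}-\omega_{-x}^{1/2}\big\|_2^2\le1,\qquad\psi(x):=\log\frac{Z(H+xP)\,Z(H-xP)}{Z(H)^2}.$$
The function $\psi$ is even, convex and nonnegative.

**Lemma 5.2 (Influence of One Sign).** *Let $R\ge2$ be an integer, and suppose $\psi(a)\le R$ for some $a>0$. Then for every real $x$,*
$$I(x)\le Cx^2\Big(\frac{R^{2/3}}{a^2}+\beta^2\,\mathcal O(\omega,P)^{2/R^3}\Big).$$

The gain comes from the exponent $2/3$ being less than $1$.

*Proof.* Write $\mathcal O=\mathcal O(\omega,P)$, $K=\log\omega$ and $V=\beta(P-\operatorname{tr}\omega P)$. Then $\|V\|\le2\beta$ and $\|\omega^{1/4}V\omega^{1/4}\|_2^2\le\beta^2\mathcal O$.

The function $\phi(t)=\log\operatorname{tr}e^{K+tV}$ is convex, with $\phi(0)=\phi'(0)=0$ and $\phi(a)+\phi(-a)=\psi(a)$. Hence $0\le\phi\le R$ on $[-a,a]$. For complex $|z|\le a$ and $0<u\le1$, it follows that
$$\|e^{u(K+zV)}\|_{1/u}\le e^{u\phi(\operatorname{Re}z)}\le e^{uR}.\tag5$$

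*Step 1: pass to an $R$-th root.* Let $W(z)=e^{(K+zV)/2R}=\sum_jW_jz^j$. By (5) and Cauchy's estimate, $\|W_j\|_{2R}\le\sqrt e\,a^{-j}$.

The matrices $\omega_{\pm x}^{1/2}$ are the normalizations of $W(\pm x)^R$. The larger of the 2-norms of $W(\pm x)^R$ is $w^R$, where $w=\max_\pm\|W(\pm x)\|_{2R}\ge1$. Telescoping and Hölder's inequality give
$$\|W(x)^R-W(-x)^R\|_2\le Rw^{R-1}\|W(x)-W(-x)\|_{2R}.$$
The distance between the normalizations of two vectors is at most twice their distance divided by the larger norm. The even Taylor coefficients cancel, so for $|x|\le a/2$,
$$\sqrt{I(x)}\le2R|x|\,\|W_1\|_{2R}+7R(|x|/a)^3.\tag6$$

By Duhamel's formula, $W_1=\int_0^{1/2R}\omega^uV\omega^{1/2R-u}\,du$. Put $J=R^2$ and $\tau=1/(2RJ)$. Write $W_1=B+B^*+B_{\rm mid}$, where $B$ is the integral over $[0,\tau]$ and $B_{\rm mid}$ is the integral over $[\tau,1/2R-\tau]$.

*Step 2: the middle part.* Apply the three-lines theorem to $z\mapsto\omega^{z/4}V\omega^{z/4}$, between the operator norm on $\operatorname{Re}z=0$ and the 2-norm on $\operatorname{Re}z=1$. At $z=4\tau$ it gives $\|\omega^\tau V\omega^\tau\|_{1/2\tau}\le2\beta\,\mathcal O^{2\tau}$. By Hölder's inequality, the integrand of $B_{\rm mid}$ obeys the same bound in the $2R$-norm. Thus
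$$\|B_{\rm mid}\|_{2R}\le\beta\,\mathcal O^{1/R^3}/R.\tag7$$

*Step 3: the end parts.* Let $T(z)=e^{\tau(K+zV)}=\sum_jT_jz^j$ and $\zeta=\omega^{2\tau}=T_0^2$. Then $B=T_1\zeta^{(J-1)/2}$. Let $\Sigma$ be the average of $T(z)^*T(z)$ over the circle $|z|=a$. Parseval's identity and (5) give
$$\zeta+a^2T_1^*T_1\preceq\Sigma,\qquad\|\Sigma\|_{RJ}\le e^{1/J}.$$
Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$. Suppose that $v$ is a unit vector and $\zeta^{(J-1)/2}v$ is orthogonal to the first $j-1$ eigenvectors of $\Sigma$. Then
$$a^2\langle v,B^*Bv\rangle\le\langle v,\zeta^{J-1}(s_j-\zeta)v\rangle\le s_j^J/J,$$
because $t^{J-1}(s-t)\le s^J/J$ for all $s,t\ge0$. By the min–max principle, the $j$-th eigenvalue of $a^2B^*B$ is at most $s_j^J/J$. Consequently
$$a^2\|B\|_{2R}^2\le\|\Sigma\|_{RJ}^J/J\le e/R^2.\tag8$$

*Conclusion.* For $|x|\le a/2$, the bounds (6)–(8) give
$$\sqrt{I(x)}\le C\big(|x|/a+\beta|x|\,\mathcal O^{1/R^3}+R(|x|/a)^3\big).$$
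This proves the lemma when $|x|/a\le R^{-1/3}/2$. Otherwise, $I(x)\le1\le4R^{2/3}x^2/a^2$. ∎

### 5.3 From influences to entropy

Let $h$ be the binary entropy function, in nats.

**Lemma 5.3 (Entropy–Influence Bound).** *Fix $x_i$ and $S_i$ for $i\le m$. For uniform $\varsigma\in\{\pm1\}^m$, let $\omega_\varsigma$ be the Gibbs state of $\sum_i\varsigma_ix_i\Gamma_{S_i}$. Let $I_i=\frac14\mathbb E\|\omega_\varsigma^{1/2}-\omega_{\varsigma^{(i)}}^{1/2}\|_2^2$, where $\varsigma^{(i)}$ is $\varsigma$ with its $i$-th sign flipped. Then $\mathbb E\operatorname{Ent}(\omega_\varsigma)\le\sum_ih(I_i)$.*

*Proof.* Conjugation by any $\Gamma_A$ permutes the sign vectors. So $\mathbb E\omega_\varsigma$ commutes with every matrix and equals $\operatorname{Id}$. Hence $\mathbb E\operatorname{Ent}(\omega_\varsigma)$ is the Holevo quantity of the ensemble $(\omega_\varsigma)$, that is, the von Neumann entropy of the average minus the average entropy.

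View $Y_\varsigma=\omega_\varsigma^{1/2}$ as a unit vector in the space of matrices. It is a purification of $\omega_\varsigma$. A partial trace cannot increase the Holevo quantity, by monotonicity of relative entropy. So $\mathbb E\operatorname{Ent}(\omega_\varsigma)$ is at most the entropy of
$$\mathbb E|Y_\varsigma\rangle\langle Y_\varsigma|=\sum_{U\subseteq[m]}|\hat Y_U\rangle\langle\hat Y_U|,$$
where the $\hat Y_U$ are the Fourier–Walsh coefficients of $Y$. This is at most the Shannon entropy of the distribution $U\mapsto\|\hat Y_U\|_2^2$ [NC10, Theorem 11.10]. Under that distribution, $i\in U$ has probability $I_i$. Subadditivity of Shannon entropy finishes the proof. ∎

**Lemma 5.4 (Entropy Bound with Heavy Terms).** *Let $\theta>0$, $0<2a_0\le a_1$ and $D\ge2$, and let $R\ge2$ be an integer. Suppose $\Lambda$ has bounded support, $|\Lambda|\le2a_0^{-2}$, $\sigma_\Lambda^2\le2$, and $\Lambda(dx)\ge\theta|x|^{-3}dx$ on $a_0\le|x|\le a_1$. Let $\omega$ be the Gibbs state of $H_\Lambda$, let $\lambda=\mathbb E\lambda_{\max}(H_\Lambda)$, and let $S\sim\nu$ be independent of $H_\Lambda$. Then*
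$$\mathbb E\operatorname{Ent}(\omega)\le C\log D\cdot\Big(\frac{\beta\lambda}{\theta R^{1/3}}+\frac{R^{2/3}}{a_1^2}+\beta^2\,\mathbb E\,\mathcal O(\omega,\Gamma_S)^{2/R^3}\Big)+\frac{|\Lambda|}D.$$

*Proof.* Define $I$ and $\psi$ using $H=H_\Lambda$ and $P=\Gamma_S$. Condition on the hyperedges and the absolute values of the couplings, and apply Lemma 5.3 with $h(t)\le t\log D+1/D$. The Mecke formula then gives
$$\mathbb E\operatorname{Ent}(\omega)\le\log D\cdot\mathbb E\int I\,d\Lambda+|\Lambda|/D.\tag9$$
The same formula and the convexity of $\log Z$ give
$$\mathbb E\int\psi\,d\Lambda=2\,\mathbb E\sum_X\log\frac{Z(H)}{Z(H-X)}\le2\beta\,\mathbb E\operatorname{tr}(\omega H)\le2\beta\lambda,\tag{10}$$
where $X$ runs over the terms of $H$.

Now fix $H$ and $S$. Let $a$ be the largest number in $(0,a_1/2]$ with $\psi(a)\le R$, and let $a'=\max\{a,a_0\}$. If $a<a_1/2$, then $\psi\ge R$ on $a'\le|x|\le a_1$, and this set has $\Lambda$-mass at least $\frac34\theta/a'^2$. So in every case
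$$\frac1{a'^2}\le\frac4{a_1^2}+\frac2{\theta R}\int\psi\,d\Lambda.$$
We also have
$$\int I\,d\Lambda\le C\Big(\frac{R^{2/3}}{a'^2}+\beta^2\,\mathcal O(\omega,\Gamma_S)^{2/R^3}\Big).$$
For $a\ge a_0$ this is Lemma 5.2, and for $a<a_0$ it follows from $I\le1$ and $|\Lambda|\le2/a'^2$. Combine the last two displays with (9) and (10). ∎

## 6 Operator Norm of the Sparse SYK Model

### 6.1 The upper bound

Fix $n$ and $k$, and for now treat $D$ as a free parameter. Define the worst-case ratio
$$\mathcal C(D):=\sup\Big\{\frac{\mathbb E\|H_\Lambda\|}{\sigma_\Lambda E_*}:\ |\Lambda|\le D/p,\ 0<\sigma_\Lambda<\infty\Big\}.$$
The triangle inequality and Cauchy–Schwarz give $\mathcal C(D)\le\sqrt D$.

**Proposition 6.1 (Small Couplings).** *There is an absolute constant $D_0$ with the following property. Let $D_0\le D\le k^8$, $\eta=D^{-1/1000}$ and $a_*=\sqrt p\,D^{-1/4}$. If $|\Lambda|\le D/p$, $\sigma_\Lambda\le1$, and $\Lambda$ is supported on $[-a_*,a_*]$, then*
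$$\mathbb E\|H_\Lambda\|\le\big(1+C\eta+C\eta\,\mathcal C(\sqrt D)\big)E_*.$$

*Proof.* We use that $k\ge\eta^{-125}$, and that $\eta\log D$ is arbitrarily small when $D_0$ is large. Set
$$\theta=\eta^3,\quad a_0=\sqrt{p/D},\quad a_1=\eta^3\sqrt p,\quad R=\lceil\eta^{-18}\rceil,\quad L=\eta^{-55},\quad r=\lceil\eta^{-57}/p\rceil,\quad s=2Ln/k.$$

*Adding heavy terms.* Let $\Lambda'(dx)=\theta|x|^{-3}dx$ on $a_0\le|x|\le a_1$. Then $|\Lambda'|\le D/p$ and $\sigma_{\Lambda'}^2\le\theta\log D\le\eta^2$. Put $H=H_{\Lambda+\Lambda'}$ and $\lambda=\mathbb E\lambda_{\max}(H)$. We have $\mathbb E\|H_\Lambda\|\le\mathbb E\|H\|$.

Write $H=H^{\rm l}+H^{\rm h}$, where $H^{\rm h}$ collects the terms with $|x|>a_*$. Its intensity has mass at most $\sqrt D/p$, so
$$\mathbb E\|H^{\rm h}\|\le E_{\rm h}:=\eta\,\mathcal C(\sqrt D)E_*.$$
By (3), it suffices to prove $\lambda<(1+20\eta)(E_*+E_{\rm h})$. Suppose this fails. In particular, $\lambda\ge E_*\ge1$.

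*Counting sets of small weight.* Let $\pi_u=\Pr(\operatorname{wt}(S_1\triangle\cdots\triangle S_u)\le2s)$ and $u_0=100L/p$. Since $4^s\le e^{3Ln/k}$, Markov's inequality and Lemma 3.1(3) give
$$\pi_u\le2e^{-ku/32}+4e^{-n/64}\le6D^{-u}\qquad(u_0\le u\le2r).$$
The second step uses $\log D\le k/32$ and $2r\log D\le n/64$. Hence $\pi_u\le6D^{u_0-u}$ for all $u\le2r$, and
$$\mathbb EM_{r,s}\le\sum_{u\le2r}\frac{(2D/p)^u}{u!}\,\pi_u\le6D^{u_0}e^{2/p}\le e^{\eta r/2}.$$

*A good event.* Let $f$ be the free energy of $H$, as in (2). For each fixed $\beta$, each of the following fails with probability at most $Ce^{-c/\eta}\le D^{-2}$:

- (a) $M_{r,s}\le e^{\eta r}$;
- (b) $\|H^{\rm l}\|_{2r}\le(1+3\eta)E_*$;
- (c) $\|H^{\rm h}\|\le E_{\rm h}+\eta\lambda$;
- (d) $\beta^{-1}\log Z(H)\ge f(\beta)-\eta\lambda$.

Items (a) and (b) follow from Markov's inequality, since Lemma 4.2(1) gives $\mathbb E\|H^{\rm l}\|_{2r}^{2r}\le((1+\eta)E_*)^{2r}$. Items (c) and (d) follow from Lemma 3.3 with $a=a_1$ and $t=\eta\lambda$.

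On (b) and (c) we have $\|H\|_{2r}\le(1-10\eta)\lambda$. With $E:=(1-5\eta)\lambda$, this gives
$$\operatorname{tr}H^{2r}/E^{2r}\le e^{-10\eta r}.\tag{11}$$
Call $\beta$ *cold* if $f(\beta)\ge(1-3\eta)\lambda$. For cold $\beta$, item (d) gives
$$Z(H)\ge e^{\beta E+\eta\beta\lambda}.\tag{12}$$

*The value $\beta_0:=\eta r/\lambda$ is not cold.* With positive probability, (a)–(d) hold at $\beta_0$ and $\lambda_{\max}(H)\le2\lambda$. On this event, (11) gives
$$Z(H)\le e^{\beta_0E}+e^{2\eta r-10\eta r}\le2e^{\beta_0E}.$$
This is incompatible with (12), because $\eta\beta_0\lambda\ge L$.

By (2), there is therefore $\beta_1>\beta_0$ with $f(\beta_1)=(1-3\eta)\lambda$, and every $\beta\ge\beta_1$ is cold.

*Cold states have small entropy deficit.* Let $\beta\ge\beta_1$. On the good event, Lemma 5.1 together with (a), (11) and (12) gives $\mathbb E_S\,\mathcal O(\omega_\beta,\Gamma_S)\le5e^{-L}$. Since $2L/R^3\ge1/\eta$, Jensen's inequality yields
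$$\mathbb E\,\mathcal O(\omega_\beta,\Gamma_S)^{2/R^3}\le4D^{-2}+(5e^{-L})^{2/R^3}\le5D^{-2}.$$
Suppose also that $\beta\le\beta_2:=D/(\eta p\lambda)$. Then $\beta\lambda\ge\eta^{-56}/p$ and $\beta/\lambda\le D/\eta$. Apply Lemma 5.4 to $\Lambda+\Lambda'$. Each of the three terms in parentheses, and also the final term, is $O(\eta^3\beta\lambda)$. Hence
$$\mathbb E\operatorname{Ent}(\omega_\beta)\le\eta^2\beta\lambda\qquad(\beta_1\le\beta\le\beta_2).$$

*Integration.* For every $\beta$, Lemma 5.3 also gives $\mathbb E\operatorname{Ent}(\omega_\beta)\le|\Lambda+\Lambda'|\le2D/p$. Since $1\le\beta_2/\beta_0\le D$, identity (2) gives
$$3\eta\lambda=\int_{\beta_1}^\infty\frac{\mathbb E\operatorname{Ent}(\omega_\beta)}{\beta^2}\,d\beta\le\eta^2\lambda\log D+\frac{2D}{p\beta_2}=(2+\eta\log D)\,\eta\lambda.$$
This is a contradiction. ∎

**Theorem 6.2 (Upper Bound).** *Under the hypotheses of Theorem 1.1,*
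$$\mathbb E\|H_m\|\le\big(1+C\min\{D,k\}^{-1/2000}\big)E_*.$$

*Proof.* *Induction on $D$.* Let $D_0\le D\le k^8$, $|\Lambda|\le D/p$ and $\sigma_\Lambda=1$. Split $\Lambda$ at $a_*$, and put $\sigma_{\rm h}^2=\int_{|x|>a_*}x^2d\Lambda\le1$. The outer part has mass at most $a_*^{-2}=\sqrt D/p$. Proposition 6.1 therefore gives
$$\mathbb E\|H_\Lambda\|\le\big(1+C\eta+(C\eta+\sigma_{\rm h})\,\mathcal C(\sqrt D)\big)E_*.\tag{13}$$
After enlarging $D_0$, this implies $1+\mathcal C(D)\le3(1+\mathcal C(\sqrt D))$. Iterating down to $D_0$ shows that $\mathcal C(D)\le C\log^2D$ for $2\le D\le k^8$.

*The range $D=mp\le2k^7$.* Let $\bar m=(1+D^{-1/4})m$, and let $\Lambda$ be $\bar m$ times the law of $g/\sqrt{\bar m}$. Apply (13) with $\bar mp$ in place of $D$. Here $\sigma_{\rm h}^2\le\mathbb Eg^4/\sqrt D$, so $\mathbb E\|H_\Lambda\|\le(1+CD^{-1/2000})E_*$.

The sequence $\mathcal N(j):=\mathbb E\|\sum_{i\le j}g_i\Gamma_{S_i}\|$ is nondecreasing. By Chebyshev's inequality, a Poisson variable of mean $\bar m$ is at least $m$ with probability at least $1-2D^{-1/2}$. Thus $(1-2D^{-1/2})\,\mathcal N(m)\le\sqrt{\bar m}\,\mathbb E\|H_\Lambda\|$, which proves the claim in this range.

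*The range $D\ge k^7$.* Let $F(X)=\beta^{-1}\log\operatorname{tr}\cosh(\beta X)$, so that $\|X\|-n/\beta\le F(X)\le\|X\|$. By Duhamel's formula and Hölder's inequality, each $j$-th derivative of $\operatorname{tr}\cosh(\beta X)$ along directions of norm $1$ is at most $\beta^j\operatorname{tr}\cosh(\beta X)$ in modulus. The fourth derivatives of $F$ along such directions are therefore $O(\beta^3)$.

Let $\Delta=\mathbb E_S\,\partial_{\Gamma_S}^2$. For fixed $X$, both $\mathbb EF(X+g\Gamma_S/\sqrt m)$ and $\mathbb EF(X+H_{\rm SYK}/\sqrt m)$ equal
$$F(X)+\frac{\Delta F(X)}{2m}+O(\beta^3/m^2).$$
The first follows from Taylor's theorem, and the second from the heat equation with generator $\Delta/2$. Replace the terms of $H_m$ one at a time by independent copies of $H_{\rm SYK}/\sqrt m$. This gives
$$\big|\mathbb E\|H_m\|-\mathbb E\|H_{\rm SYK}\|\big|\le n/\beta+C\beta^3/m\le Ck^{-1/4}E_*,$$
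where we chose $\beta=k^{1/4}n\sqrt p$ and used $np\le k^2$. Applying this to both $m$ and $\lceil k^7/p\rceil$ reduces the claim to the previous range. ∎

### 6.2 The lower bound

Let $H'_m$ be $H_m$ with the terms having $|g_i|>D^{1/4}$ removed. Its couplings are bounded by $\sqrt p\,D^{-1/4}$, its variance is $1-O(D^{-1/2})$, and
$$\mathbb E\|H_m-H'_m\|\le\sqrt m\,D^{-3/4}\,\mathbb Eg^4=O(D^{-1/4}E_*).\tag{14}$$

**Theorem 6.3 (Lower Bound).** *Under the hypotheses of Theorem 1.1, $\mathbb E\|H_m\|\ge(1-C\delta)E_*$, where $\delta=\min\{D,k\}^{-1/20}$.*

*Proof.* Let $H$ be $H'_m$ rescaled to variance $1$. Its couplings are bounded by some $a$ with $aE_*\le3\delta^5$. By (14), it suffices to rule out $\mathbb E\|H\|\le(1-3\delta)E_*$, so assume this inequality.

Let $\ell=\lceil1/(\delta^2p)\rceil$ and $E=(1-2\delta)E_*$. Let $Q$ be the monic Chebyshev polynomial of degree $\ell$ for $[-E,E]$. Then $|Q|\le2(E/2)^\ell$ on that interval, and $|Q(t)|\le|t|^\ell$ outside it. Since $\rho'\ell\le\delta$, Lemma 4.2(2) gives
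$$\big((1-\delta)E_*/2\big)^{2\ell}\le4(E/2)^{2\ell}+\mathbb E\big[\|H\|^{2\ell}\mathbf 1_{\|H\|>E}\big].$$
The first term on the right is at most half the left side.

For the second term, write $\|H\|=\mathbb E\|H\|+\xi E_*$. On the event $\|H\|>E$ we have $\xi\ge\delta$ and $\|H\|^{2\ell}\le E_*^{2\ell}e^{2\ell\xi}$. Lemma 3.3 gives $\Pr(\xi\ge t)\le Ce^{-ct\ell/\delta^2}$ for $t\ge\delta$. So the second term is at most $CE_*^{2\ell}e^{-c\ell/\delta}$. For small $\delta$ this is less than half the left side, a contradiction. ∎

### 6.3 Proofs of the main results

*Proof of Theorem 1.1.* Theorems 6.2 and 6.3 locate $\mathbb E\|H_m\|$, and (14) transfers this to $H'_m$. By Lemma 3.3 and (3), both $\|H'_m\|$ and $\lambda_{\max}(H'_m)$ are within $O(k^{-1/2}+D^{-1/8})$ of $\mathbb E\|H'_m\|$ in $L^1$. A second use of (14) completes the proof. ∎

*Proof of Remark 1.2(2).* Choose $C_1$ so that Theorem 1.1 applies, with error at most $1/2$, whenever $\min\{D,k\}\ge C_1$. Only $D<C_1$ remains. Put $j=\lceil C_1/D\rceil$. The triangle inequality gives $m\ge\mathcal N(m)\ge\mathcal N(jm)/j\ge m/(2\sqrt{C_1})$. ∎

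*Proof of Corollary 1.3.* If $|U|=u\ge1$ and $\partial U=\varnothing$, the hyperedges indexed by $U$ cover at most $uk/2$ vertices. For $m\le n/(2k)$, the probability that such a $U$ exists is at most
$$\sum_{u=1}^m\binom mu\binom n{uk/2}\Big(\frac{uk}{2n}\Big)^{uk}\le\sum_{u\ge1}\big(2(e/4)^{k/2-1}\big)^u=e^{-\Omega(k)}.$$
Outside this event, the $S_i$ are linearly independent over $\mathbb F_2$. Every sign pattern then has the form $(\varepsilon_{S_i,A})_i$ for some $A$, and conjugation by $\Gamma_A$ produces it. So all signings have the same spectrum. Apply Theorem 1.1 with $g$ uniform on $\{\pm1\}$. ∎

*Proof of Corollary 1.4.* Fix $m$ and $D$, and choose $\alpha_0<1/16$ with $(1-e^{-2\alpha_0})/2=D/m$. Let $n,k\to\infty$ with $k^2/n\to\alpha_0$. The sizes $|S_i\cap S_j|$ converge jointly to independent Poisson variables of mean $\alpha_0$ (see [ES14]). So the anticommutation graph converges in law to $G(m,D/m)$.

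As above, the $S_i$ are linearly independent with probability tending to $1$. In that case the $\Gamma_{S_i}$ generate a faithful copy of the Clifford algebra of the graph, and signs do not affect the norm. The norm is bounded by $m$, so we may pass to the limit in Theorem 1.1 with $g=\pm1$. ∎

## 7 Sparse Quantum Spin Glasses

*Proof of Theorem 1.5.* Replace the $\Gamma_A$ by the $4^n$ Pauli strings, $\triangle$ by multiplication up to phase, and $\operatorname{wt}$ by the Pauli weight. Let $\varepsilon_{S,A}$ be the commutation sign. The proof of Theorem 1.1 used only the basis properties listed in Section 3, the bound $2^n$ on the dimension, and Lemma 3.1. Item (4) of that lemma follows from item (1), so we check the first three.

For (1), the proof of [BKM26, Lemma 6.2] shows that $|q-1+4\alpha/3|\le8\alpha^2/9$. It also shows that every other eigenvalue of the sign matrix has modulus at most $4k/(3n)$. This gives (1), and also $E_*\sim\sqrt{3n}/k$ when $\alpha\to0$.

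For (2), we have $\hat\nu(A)=\mathbb E(-1/3)^X$, where $X$ is hypergeometric with mean $k\operatorname{wt}(A)/n$. Its Bernoulli representation gives $|\hat\nu(A)|\le\mathbb E3^{-X}\le e^{-2\mathbb EX/3}$.

For (3), let $W$ be a random Pauli string whose letters are independent, each non-identity letter having probability $1/8$. Its mean commutation sign with $A$ is $2^{-\operatorname{wt}(A)}$. Also, $\operatorname{wt}(W)\ge n/8$ except with probability $e^{-n/8}$. The earlier argument now applies. ∎
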